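# Short Proofs for Stochastic Continuum-armed Bandit with Long-term Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi and Eryilmaz (2022) proved regret and constraint violation (CV) bounds for two penalty methods built on GP-UCB, one for noiseless and one for noisy constraint observations. The hardest step in their analysis is an induction that bounds the multipliers of the noisy method. We prove both of their theorems, for the same algorithms, without this step. For the regret, we compare the algorithm with a weighted average of the optimum and a Slater point, chosen so that the multiplier-dependent errors cancel. For the CV, we bound the last multiplier by evaluating the penalized objective pointwise. The argument also removes the lower bound on the Slater constant in the noisy case, and sharpens the CV bound for a fixed norm bound in the noiseless case.

## 1 Introduction

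In a continuum-armed bandit with long-term constraints, a player repeatedly picks a point $x_t$ and sees the values, possibly noisy, of an unknown reward $f$ and of unknown constraints $\mathbf g=(g_1,\dots,g_m)$. The player wants to earn nearly as much as the best feasible point while keeping every coordinate of $\sum_t\mathbf g(x_t)$ from growing large. None of these functions need be convex.

Shi and Eryilmaz (2022) split the horizon into $L$ epochs of $S$ rounds. In each epoch they run an unconstrained Bayesian method on a penalized objective, and between epochs they update a multiplier vector $\kappa$. When the constraints are noisy, the error of an epoch grows with $\|\kappa\|$, and this error in turn drives the next multiplier. Their proof resolves this circularity by an induction on a noisy drift inequality, on which both of their bounds rest.

We show that the circularity can be avoided. Our contributions are the following.

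- For the noisy method, we bound the regret without bounding the multipliers. An error of size $\eta\|\kappa\|_1$ has the same effect as tightening every constraint by $\eta$. Under Slater's condition, this costs $O(\eta)$ reward per round (Section 6).
- For both methods, we bound the CV without using any guarantee for the inner method. The assumed norm bound on the penalized objective already controls the multipliers (Section 4).
- We obtain stronger statements. The noisy theorem holds for every Slater constant $\epsilon>0$, with explicit constants. For a fixed norm bound, the noiseless CV is $O(S)$ for every admissible penalty function (Section 5).

Assumptions, algorithms and theorems are numbered as in the original paper. We use none of its lemmas. Apart from elementary inequalities, the only imported result is the standard confidence bound for kernel regression.

### 1.1 Related Works

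#### 1.1.1 Kernelized Bandits with Long-term Constraints

Zhou and Ji (2022) obtain better rates with a primal-dual method that projects its multiplier onto a bounded interval. Guo et al. (2022) obtain better rates with a rectified penalty. Both works analyze different algorithms, with separate models for reward and constraint, so neither proves the theorems considered here. The only earlier proofs of these theorems that we know are the original ones. Table 1 compares the two proofs in the noisy case.

| | Shi and Eryilmaz (2022) | This paper |
|---|---|---|
| Constraint noise | Norm concentration for vectors | Scalar Hoeffding bound |
| Multiplier bound for regret | Induction on a drift inequality | Not needed |
| Multiplier bound for CV | The same induction | One function evaluation |
| Slater constant $\epsilon$ | Above a threshold | Any positive value |

Table 1: Ingredients of the proofs of Theorem 2.

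#### 1.1.2 Primal-dual Analysis under Slater's Condition

Our tools are classical. Telescoping the squared multipliers and bounding the CV by the last multiplier are standard for dual subgradient methods and virtual queues (Nedić and Ozdaglar, 2009; Neely, 2010), and both appear in the original proof. Evaluating a Lagrangian at a Slater point is the usual way to bound level sets of the dual function (Nedić and Ozdaglar, 2009). The use of a submultiplicative penalty is due to Shi and Eryilmaz.

Mixing an optimum with a Slater point is the usual way to bound the cost of tightening constraints. The closest use that we know is by Liu et al. (2021), who build a tightening into their algorithm to obtain zero violation. Here the tightening appears only in the analysis, where it absorbs the dependence of the inner regret on the multipliers. That dependence is commonly handled by projection or by a self-bounding lemma for the multipliers (Bernasconi et al., 2024).

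## 2 Preliminaries on Bayesian Approaches

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $k$ be a kernel on $\mathcal X$ with reproducing kernel Hilbert space (RKHS) norm $\|\cdot\|_k$. All kernels satisfy $k(x,x)\le1$. This is the normalization of Chowdhury and Gopalan (2017), whose regret bound underlies the original theorems, and it holds for the square exponential and Matérn kernels.

Given observations $Y_s$ of a function $h$ at $x_1,\dots,x_s$, let $K_s=[k(x_i,x_{i'})]_{i,i'\le s}$ and $\mathbf k_s(x)=[k(x_i,x)]_{i\le s}$. The posterior mean and variance are

$$\hat h_s(x)=\mathbf k_s(x)^\top(K_s+\lambda I)^{-1}Y_s,\qquad \sigma_s^2(x)=k(x,x)-\mathbf k_s(x)^\top(K_s+\lambda I)^{-1}\mathbf k_s(x).$$

The information gain $\gamma_s$ is the supremum over $x_1,\dots,x_s$ of

$$\tfrac12\log\det(I+K_s/\lambda)=\tfrac12\sum_{i\le s}\log\big(1+\sigma_{i-1}^2(x_i)/\lambda\big).$$

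We take $\lambda=1+2/S$, the value prescribed by Chowdhury and Gopalan. For continuous kernels, any fixed $\lambda\ge1$ also works in Theorems 1 and 2.

**Algorithm 1** IGP-UCB$(h,k,B,R,\lambda,p,S)$

For $s=1,\dots,S$:

1. Set $\beta_s=B+R\sqrt{2(\gamma_{s-1}+1+\log(1/p))}$.
2. Play a maximizer $x_s$ of $\hat h_{s-1}+\beta_s\sigma_{s-1}$ and observe $h(x_s)$ with noise.

**Fact 1.** *Suppose that $\|h\|_k\le B$ and that each noise term is $R$-subGaussian given the past. With probability at least $1-p$,*

$$|h(x)-\hat h_{s-1}(x)|\le\beta_s\sigma_{s-1}(x)\quad\text{for all }x\in\mathcal X,\ s\le S.$$

This is Theorem 2 of Chowdhury and Gopalan (2017). For continuous $k$ and general $\lambda\ge1$, it follows from Durand et al. (2018, Theorem 2.1 of the arXiv version). For completeness, we derive the usual regret bound from it.

**Lemma 1.** *On the event of Fact 1, every $x\in\mathcal X$ satisfies*

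$$h(x)-\frac1S\sum_{s=1}^Sh(x_s)\le\beta_S\sqrt{12\lambda\gamma_S/S}.$$

*Proof.* By the choice of $x_s$,

$$h(x)\le\hat h_{s-1}(x_s)+\beta_s\sigma_{s-1}(x_s)\le h(x_s)+2\beta_S\sigma_{s-1}(x_s).$$

Since $u\le\frac32\log(1+u)$ on $[0,1]$, we have $\sum_s\sigma_{s-1}^2(x_s)\le3\lambda\gamma_S$. Average over $s$ and apply the Cauchy–Schwarz inequality. □

## 3 Problem Setup

Let $x^*$ maximize $f$ over $\{x\in\mathcal X:\mathbf g(x)\preceq0\}$. The regret and the CV are

$$R_T=\sum_{t=1}^T[f(x^*)-f(x_t)],\qquad V_T=\Big\|\Big[\sum_{t=1}^T\mathbf g(x_t)\Big]^+\Big\|,$$

where $\|\cdot\|$ is the Euclidean norm, and $\preceq$ and $[\cdot]^+$ act coordinatewise.

**Assumption 1.** *Reward observations carry zero-mean $R$-subGaussian noise, each term independent of all other noise.*

Fix $\delta\in(0,1)$ and $T=LS$. We take $L\ge2$, so that at least one multiplier update takes effect. Epoch $l$ uses a kernel $k_l$, fixed before the epoch starts, and plays $x_l^1,\dots,x_l^S$. Write

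$$\bar f^l=\frac1S\sum_sf(x_l^s),\qquad\bar{\mathbf g}^l=\frac1S\sum_s\mathbf g(x_l^s).$$

Let $\tilde\gamma_S$ be the largest value of $\gamma_S$ among $k_1,\dots,k_L$. We will use the quantities

$$w=\sqrt{\frac{12\lambda\tilde\gamma_S}{S}},\qquad b=wR\sqrt{2\Big(\tilde\gamma_S+1+\log\frac{2L}\delta\Big)},\qquad a=wB+b,\qquad\nu=R\sqrt{\frac2S\log\frac{4mL}\delta}.$$

Constants in $O(\cdot)$ may depend on the problem instance, the penalty function and $k_1$, but not on $L,S,\delta$ or $B$. We write $O_B(\cdot)$ when they may also depend on the norm bound $B$. Since $\tilde\gamma_S$ is at least the one-step information gain of $k_1$, it is bounded away from zero. Hence

$$T(a+b+\nu)=O\Big(BL\sqrt{S\tilde\gamma_S}+L\sqrt{S\tilde\gamma_S\big(\tilde\gamma_S+\log(L/\delta)\big)}\Big).\tag{1}$$

## 4 Generic Penalty Approach

Both algorithms optimize a function of the form $h=f-\sum_j\kappa_j\Lambda(g_j)$, and both original theorems assume that its RKHS norm is below $B$. This assumption limits the size of the penalty.

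**Proposition 1.** *If $\|h\|_k\le B$, then every $x\in\mathcal X$ satisfies*

$$f(x)-B\le\sum_{j=1}^m\kappa_j\Lambda(g_j(x))\le f(x)+B.$$

*Proof.* By the reproducing property, $|h(x)|=|\langle h,k(x,\cdot)\rangle_k|\le B\sqrt{k(x,x)}\le B$. □

In the noiseless case we apply the upper bound at infeasible points. In the noisy case we apply the lower bound at a Slater point.

## 5 Noiseless Constraint Observations

Here $\mathbf g$ is observed exactly and $\Lambda=\psi-1$.

**Assumption 2.** *The function $\psi:\mathbb R\to[1,\infty)$ is convex, equals $1$ on $(-\infty,0]$, and is strictly increasing on $[0,\infty)$. It satisfies $\psi(u+v)\le\psi(u)\psi(v)$.*

We write $\psi_+^{-1}$ for the inverse of $\psi$ restricted to $[0,\infty)$.

**Algorithm 2** GP-UCB with Noiseless Constraints (Shi and Eryilmaz, 2022)

Start from $\kappa_j^1=1$ for all $j$. For $l=1,\dots,L$:

1. Run IGP-UCB$(F_l,k_l,B,R,\lambda,\delta/L,S)$, where $F_l=f-\sum_j\kappa_j^l(\psi(g_j)-1)$.
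2. Set $\kappa_j^{l+1}=\kappa_j^l\,\psi(\bar g_j^l)$ for all $j$.

**Assumption 3.** *In every epoch, $F_l$ lies in the RKHS of $k_l$ and $\|F_l\|_{k_l}<B$.*

**Theorem 1.** *Suppose that $f_{\max}=\sup_{\mathcal X}f$ is finite and Assumptions 1–3 hold. With probability at least $1-\delta$, Algorithm 2 satisfies*

$$R_T=O\Big(BL\sqrt{S\tilde\gamma_S}+L\sqrt{S\tilde\gamma_S\big(\tilde\gamma_S+\log(L/\delta)\big)}\Big),\tag{2}$$

$$V_T=O\Bigg(S\,\psi_+^{-1}\Bigg(L+BL\sqrt{\frac{\tilde\gamma_S}S}+L\sqrt{\frac{\tilde\gamma_S^2+\tilde\gamma_S\log(L/\delta)}S}\Bigg)\Bigg).\tag{3}$$

*Moreover, $V_T=O_B(S)$ on every run that satisfies Assumption 3.*

*Proof.* See Section A of the Supplementary Material, which treats $B$ as a constant, as the original paper does. Section B shows that the constant in (3) can also be taken independent of $B$. □

**Remark 1.** The multipliers are random, so Assumption 3, and Assumption 5 below, may hold on some runs and fail on others. Our proofs allow this. Whether the norm bound holds in an epoch is determined before that epoch starts, and we apply Lemma 1 only if it does. Thus the event that the assumption holds but a stated bound fails has probability at most $\delta$.

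## 6 Noisy Constraint Observations

Here the penalty is linear and the multiplier update is additive.

**Assumption 4.** *Observations of each $g_j$ carry zero-mean $R$-subGaussian noise, each term independent of all other noise.*

Let $\hat{\mathbf g}^l$ be the average of the $S$ constraint vectors observed in epoch $l$.

**Algorithm 3** GP-UCB with Noisy Constraints (Shi and Eryilmaz, 2022)

Start from $\kappa^1=0$. For $l=1,\dots,L$:

1. Run IGP-UCB$\big(G_l,k_l,B,R\sqrt{1+\|\kappa^l\|^2},\lambda,\delta/(2L),S\big)$, where $G_l=f-\langle\kappa^l,\mathbf g\rangle$.
2. Set $\kappa^{l+1}=[\kappa^l+\mu\hat{\mathbf g}^l]^+$.

The noise parameter in step 1 is the one used in the original analysis.

**Assumption 5.** *In every epoch, $G_l$ lies in the RKHS of $k_l$ and $\|G_l\|_{k_l}<B$.*

**Assumption 6.** *On $\mathcal X$, we have $|f|\le Q$ and $\max_j|g_j|\le M$.*

**Assumption 7.** *Some $y\in\mathcal X$ and $\epsilon>0$ satisfy $\max_jg_j(y)\le-\epsilon$.*

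**Theorem 2.** *Suppose that Assumptions 1 and 4–7 hold, and let $\mu>0$. With probability at least $1-\delta$, Algorithm 3 satisfies*

$$R_T\le T\Big(a+\frac{2Q(b+\nu)}\epsilon+2\mu mM^2\Big),\qquad V_T\le\frac{S(B+Q)}{\mu\epsilon}+\sqrt m\,(T\nu+SM).\tag{4}$$

*In particular, for $\mu=\Theta(1/\sqrt L)$,*

$$R_T=O\Big(L\Big(B+\sqrt{\tilde\gamma_S+\log\tfrac{2L}\delta}\Big)\sqrt{S\tilde\gamma_S}+S\sqrt L\Big),\qquad V_T=O_B\Big(L\sqrt{S\log(L/\delta)}+S\sqrt L\Big).\tag{5}$$

*Proof.* See Section C of the Supplementary Material. □

The bounds (5) are those of the original theorem. There the step size is written as $O(1/\sqrt L)$ and used as $\Theta(1/\sqrt L)$. The original theorem also requires

$$\epsilon>\frac{4R}S\sqrt{2\Big(\tilde\gamma_S+1+\log\frac{2L}\delta\Big)(S+2)\tilde\gamma_S}+2R\Bigg(\sqrt{\frac{4m}S}+\sqrt{\frac{\log(2L/\delta)}S}\Bigg),\tag{6}$$

which we do not need. The hidden constant in the original CV bound also depends on $B$, through $B\sqrt{\tilde\gamma_S/S}$. Section D recovers this finer dependence under (6).

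**Remark 2.** The CV bound in (4) holds however the points within an epoch are chosen. The regret bound holds for any inner method whose average regret on $G_l$ is at most $a+b\|\kappa^l\|_1$ in all epochs, with probability at least $1-\delta/2$.

## 7 Conclusion

We gave short proofs of both theorems of Shi and Eryilmaz (2022). In the noisy case, one inequality per epoch, averaged over two comparison points, gives the regret bound for multipliers of any size. In both cases, the CV bound follows by evaluating the penalized objective pointwise. This also shows that Assumptions 3 and 5 do more than impose smoothness, since they contain a bound on the multipliers.

# Supplementary Material

## A Proof of Theorem 1

**Regret.** Apply Lemma 1 in each epoch, conditionally on the past, and take a union bound. Since $F_l(x^*)=f(x^*)$, with probability at least $1-\delta$ we have

$$f(x^*)-\frac1S\sum_sF_l(x_l^s)\le a\quad\text{for all }l.\tag{7}$$

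As $F_l\le f$, this gives $R_T\le Ta$. By (1), we obtain (2).

**CV.** Let $\Gamma_j=\sup_{\mathcal X}g_j$. A constraint with $\Gamma_j\le0$ contributes nothing to $V_T$, so suppose that $\Gamma_j>0$. All penalty terms are nonnegative, so Proposition 1 applied to $F_L$ gives

$$\kappa_j^L\big(\psi(g_j(x))-1\big)\le f_{\max}+B\quad\text{for all }x\in\mathcal X.$$

Here $\kappa_j^L\ge1$, and $\psi$ is continuous, nondecreasing and unbounded. So $\Gamma_j$ is finite, and the inequality also holds with $\Gamma_j$ in place of $g_j(x)$. By Assumption 2 and the update rule,

$$\psi\Big(\sum_{l=1}^L\bar g_j^l\Big)\le\prod_{l=1}^L\psi(\bar g_j^l)=\kappa_j^L\,\psi(\bar g_j^L)\le\frac{(f_{\max}+B)\,\psi(\Gamma_j)}{\psi(\Gamma_j)-1}=:C_j.\tag{8}$$

Thus $\sum_tg_j(x_t)\le S\psi_+^{-1}(C_j)$, and $V_T=O_B(S)$. For fixed $B$ this implies (3), because the argument of $\psi_+^{-1}$ in (3) is at least $2$ and $\psi_+^{-1}(2)>0$. □

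## B Performance of Algorithm 2 for Growing $B$

This section is needed only if $B$ grows with the horizon. It condenses the original argument.

Put $\Delta=f_{\max}-f(x^*)$. By Jensen's inequality and (7),

$$\kappa_j^{l+1}-\kappa_j^l=\kappa_j^l\big(\psi(\bar g_j^l)-1\big)\le\frac1S\sum_s(f-F_l)(x_l^s)\le\Delta+a.$$

So the product in (8), which equals $\kappa_j^{L+1}$, is at most $1+L(\Delta+a)$.

Let $z\ge2$ be the argument of $\psi_+^{-1}$ in (3). Then $L(\Delta+a)\le C(z-1)$ for some $C\ge1$ independent of $L,S,\delta,B$. The function $u\mapsto\psi_+^{-1}(1+u)$ is concave and vanishes at $0$. Therefore

$$V_T\le\sqrt m\,S\,\psi_+^{-1}\big(1+C(z-1)\big)\le C\sqrt m\,S\,\psi_+^{-1}(z).\qquad\square$$

## C Proof of Theorem 2

Given the earlier epochs, $\kappa^l$ is fixed and the noise in $G_l$ is $R\sqrt{1+\|\kappa^l\|^2}$-subGaussian. Note that $\sqrt{1+\|\kappa^l\|^2}\le1+\|\kappa^l\|_1$. By Lemma 1 and a union bound, with probability at least $1-\delta/2$,

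$$G_l(x)-\frac1S\sum_sG_l(x_l^s)\le a+b\|\kappa^l\|_1\quad\text{for all }l\text{ and }x.\tag{9}$$

By Hoeffding's inequality, with probability at least $1-2mLe^{-S\nu^2/(2R^2)}=1-\delta/2$,

$$|\hat g_j^l-\bar g_j^l|\le\nu\quad\text{for all }l\text{ and }j.\tag{10}$$

Assume (9) and (10). The rest of the proof is deterministic.

**CV.** The update rule gives $\mu\sum_{l<L}\hat{\mathbf g}^l\preceq\kappa^L$. Using (10) in the first $L-1$ epochs and $\bar g_j^L\le M$ in the last, we get

$$V_T\le S\|\kappa^L\|/\mu+\sqrt m\,(T\nu+SM).\tag{11}$$

Proposition 1 applied to $G_L$ at $y$ gives

$$\epsilon\|\kappa^L\|\le\epsilon\|\kappa^L\|_1\le-\langle\kappa^L,\mathbf g(y)\rangle\le B+Q.$$

Together these prove the CV bound in (4).

**Regret.** Put $\eta=b+\nu$ and $\theta=\eta/\epsilon$. If $\theta\ge1$, the regret bound in (4) follows from $R_T\le2QT$. So let $\theta<1$. Combining (9) and (10), for every $x\in\mathcal X$ we have

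$$f(x)-\bar f^l+\langle\kappa^l,\hat{\mathbf g}^l\rangle\le a+\sum_j\kappa_j^l\big(g_j(x)+\eta\big).\tag{12}$$

Add $1-\theta$ times (12) at $x^*$ to $\theta$ times (12) at $y$. On the right, the coefficient of $\kappa_j^l\ge0$ becomes

$$(1-\theta)g_j(x^*)+\theta g_j(y)+\eta\le-\theta\epsilon+\eta=0.$$

On the left, $(1-\theta)f(x^*)+\theta f(y)\ge f(x^*)-2Q\theta$. Hence

$$f(x^*)-\bar f^l\le a+2Q\theta-\langle\kappa^l,\hat{\mathbf g}^l\rangle.\tag{13}$$

Since $\nu\le\eta<\epsilon\le M$, we have $|\hat g_j^l|\le2M$. Squaring the update rule gives

$$\|\kappa^{l+1}\|^2-\|\kappa^l\|^2\le2\mu\langle\kappa^l,\hat{\mathbf g}^l\rangle+4\mu^2mM^2.\tag{14}$$

The left sides of (14) sum to $\|\kappa^{L+1}\|^2\ge0$, so $-\sum_l\langle\kappa^l,\hat{\mathbf g}^l\rangle\le2\mu mM^2L$. Summing (13) over $l$ and multiplying by $S$ proves the regret bound in (4).

Finally, (5) follows from (4), (1) and the definition of $\nu$. □

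## D Performance of Algorithm 3 for Growing $B$

This section is not needed for Theorem 2. Under (6), with $\lambda=1+2/S$, we recover the original dependence of the CV constant on $B$. The argument is the drift argument of the original paper, shortened by (12), and it does not use Proposition 1.

The number $b$ equals $\sqrt3/2$ times the first term in (6). Since $\log(2m)\le4m$, the number $\nu$ is at most $1/\sqrt2$ times the second term. Hence $\eta<7\epsilon/8$. Substituting (12) at $x=y$ into (14) gives

$$\|\kappa^{l+1}\|^2-\|\kappa^l\|^2\le\frac{\mu\epsilon}4\big(K_0-\|\kappa^l\|\big),\qquad K_0=\frac8\epsilon\big(a+2Q+2\mu mM^2\big).$$

So the norm can increase only from a value below $K_0$, and each step changes it by at most $2\mu\sqrt mM$. Since $\kappa^1=0$ and $a\le wB+\epsilon$, every $l$ satisfies

$$\|\kappa^l\|\le K:=K_0+2\mu\sqrt mM=O\big(1+B\sqrt{\tilde\gamma_S/S}\big)$$

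when $\mu=\Theta(1/\sqrt L)$. By (11),

$$V_T=O\Big(L\sqrt{S\log(L/\delta)}+\big(1+B\sqrt{\tilde\gamma_S/S}\big)S\sqrt L\Big).\qquad\square$$
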